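# A Coverage Proof for Active Learning of Symbolic NetKAT Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** NetKAT automata describe how a network transforms packets. Moeller, Ferreira, Lu, Foster, and Silva gave an algorithm, NKL\*, that infers symbolic NetKAT automata from queries, and proved that it learns every regular language of guarded strings. This paper gives a simpler proof of their theorem. We fix any automaton for the target and show, by one short induction, that each counterexample takes a step of that automaton which no earlier counterexample took. The argument needs no Myhill-Nerode theorem, no canonical automata, and no classification of errors. It also shows that a target with $n$ states over $k$ packets is learned after at most $(n+1)k^2+k$ counterexamples, a bound that is asymptotically tight for this algorithm.

## 1 Introduction

Verifying a network requires a model of it, and active learning can build one from observed behavior. In Angluin's framework [2], a learner asks a teacher whether particular strings belong to an unknown language. It also proposes automata, and the teacher answers each wrong proposal with a counterexample.

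Moeller et al. [7] brought this approach to NetKAT, where the alphabet consists of all packets and is too large to enumerate. Their learner, NKL\*, records only the transitions that occur in counterexamples and guesses the rest symbolically. Their main theorem states that NKL\* terminates with a correct automaton for every regular target.

The guesses are what make this theorem delicate. A counterexample need not produce a new state, and both the guesses and the grouping of rows into states can change from one round to the next. The proof in [7] therefore separates three sources of error: two Myhill-Nerode classes have been merged, a transition is missing, or an observation is missing. It bounds the first with a Myhill-Nerode theorem developed for NetKAT, and the other two in terms of the classes found so far.

Our observation is that merged classes never have to be counted. A consistent table classifies a string correctly once each step of the *target's* run on that string has occurred in some counterexample, however many target states the table still confuses. The target is fixed and has finitely many steps, so the theorem follows.

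We make two contributions:

- **A simpler correctness proof.** We prove the theorem of [7] for the same algorithm, for every teacher, and for every resolution of the algorithm's free choices (Section 4). We assume no result of [7].
- **Explicit query bounds.** The same count bounds the number of queries, a question that [7] leaves open. An example shows that the leading term of the bound on counterexamples is exact (Section 4.2).

The main argument appears in full in Section 4.1. The appendix contains the routine verification of the hypothesis construction and the proof of the lower bound.

## 2 Background on NetKAT Automata

Fix a finite ordered set of fields and a finite set of values. A *packet* gives a value to each field. We write $\mathsf{Pk}$ for the set of packets and put $k=|\mathsf{Pk}|$.

A *guarded string* is an element of $\mathsf{Pk}\cdot(\mathsf{Pk}\cdot\mathsf{dup})^*\cdot\mathsf{Pk}$. The positions of $\mathsf{dup}$ are determined, so we omit it and treat guarded strings as words of at least two packets. *Prefixes* and *suffixes* are nonempty words, and $\mathsf{last}(s)$ is the final packet of $s$. For a language $L$ of guarded strings, $L(w)\in\{\bot,\top\}$ records whether $w\in L$.

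### 2.1 Automata and Configurations

**Definition 2.1** ([6, 7]). A *NetKAT automaton* (NKA) consists of a finite set $X$, a start state $x_0\in X$, and functions $\delta\colon X\times\mathsf{Pk}^2\to X$ and $\varepsilon\colon X\times\mathsf{Pk}^2\to\{\bot,\top\}$. On input $\alpha_0\cdots\alpha_m\beta$, it computes $x_{i+1}=\delta(x_i,\alpha_i,\alpha_{i+1})$ for $i<m$ and outputs $\varepsilon(x_m,\alpha_m,\beta)$. A language is *regular* if some NKA accepts it.

The *configuration* reached on a prefix $s=\alpha_0\cdots\alpha_m$ is $\langle s\rangle=(x_m,\alpha_m)$. The rest of the run depends only on this pair and the unread input. Hence, if the automaton accepts $L$,

$$\langle s\rangle=\langle t\rangle\quad\Longrightarrow\quad \mathsf{last}(s)=\mathsf{last}(t)\ \text{ and }\ L(se)=L(te)\text{ for every suffix }e. \tag{1}$$

We need only (1) and the finiteness of the set of configurations. Both also hold if regularity is defined by DFAs or by the packet-state automata of [7], again by pairing the state with the last packet.

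### 2.2 Symbolic Representations

A *Symbolic Packet Program* (SPP) [8] is a decision diagram that accepts or rejects a pair of records $(\alpha,\beta)$. The leaf $\bot$ rejects everything, and the leaf $\top$ accepts pairs of equal records. A node $\mathsf{SPP}(f,b,m,d)$ reads the values $u=\alpha.f$ and $w=\beta.f$ of the first field, and passes the remaining fields to the child

$$\begin{cases} b[u][w] & \text{if } u\in\operatorname{dom}b,\\ m[w] & \text{if } u\notin\operatorname{dom}b \text{ and } w\in\operatorname{dom}m,\\ d & \text{if } u\notin\operatorname{dom}b,\ w\notin\operatorname{dom}m, \text{ and } u=w.\end{cases}$$

It rejects if there is no such child. A field that the diagram skips must have the same value in both records.

We use three operations from [8], through their specifications only. The constructor $\mathsf{spp}(f,b,m,d)$ returns a reduced SPP accepting the same pairs as $\mathsf{SPP}(f,b,m,d)$. Sum and difference of SPPs compute union and difference of the accepted sets.

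**Definition 2.2.** A *symbolic NetKAT automaton* (SNKA) has a finite set $Q$, a start state $q_0$, and SPPs $\delta(q,q')$ and $\varepsilon(q)$ for $q,q'\in Q$. For each $q$, the SPPs $\delta(q,q')$ must be pairwise disjoint. The automaton runs as in Definition 2.1, moving from $q$ to $q'$ on the pairs accepted by $\delta(q,q')$, and rejecting if no move is available.

## 3 The Symbolic Learner

This section recalls NKL\* from [7, §§5–6] in the notation above. The teacher holds a language $L$. It answers a membership query $w$ with $L(w)$. Given an SNKA, it either confirms that the automaton accepts $L$ or returns a guarded string on which the two disagree.

### 3.1 The Table

The learner keeps a finite set $S$ of prefixes and, for each packet $\alpha$, a finite set $E_\alpha$ of suffixes. The set $E_\alpha$ is empty until a prefix ending in $\alpha$ is recorded. For *any* prefix $s$ ending in $\alpha$, define

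$$\mathsf{row}(s)=\bigl(\alpha,\ (L(se))_{e\in E_\alpha}\bigr).$$

The *table* consists of the rows of the prefixes in $S$. New cells are filled by membership queries before they are read.¹ The table is *consistent* if $\mathsf{row}(s)=\mathsf{row}(t)$ implies $\mathsf{row}(s\beta)=\mathsf{row}(t\beta)$ whenever $s,t,s\beta,t\beta\in S$.

¹ The pseudocode in [7] prints the call that fills cells after the consistency loop. Since the loop's test reads the rows, we take the table to be filled at each test, as its definition requires.

### 3.2 The Learning Algorithm

```
S ← ∅;  every E_α ← ∅;  H ← the SNKA for the empty language
while the teacher returns a counterexample c to H:
    for each split c = s·e into a prefix and a suffix:      (update)
        add s to S and add e to E_last(s)
    while there are s, t, sβ, tβ ∈ S and e ∈ E_β with       (mkConsistent)
          row(s) = row(t) and L(sβe) ≠ L(tβe):
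        add βe to E_last(s)
    H ← the hypothesis built from the table
return H
```

A *round* is one pass through the outer loop.

### 3.3 Building the Hypothesis

*States.* Let $Q_\alpha$ be the set of table rows with first component $\alpha$. Take a set $Q$ of size $\max_\alpha|Q_\alpha|$ and a state $q_0\in Q$. Choose a map $\mathsf{glob}$ from table rows to $Q$ that is injective on each $Q_\alpha$ and sends $\mathsf{row}(\alpha)$ to $q_0$ for each one-packet prefix $\alpha\in S$. Such a map exists because at most one value is prescribed on each $Q_\alpha$. It may be chosen afresh in every round.

We write $[s]=\mathsf{glob}(\mathsf{row}(s))$ whenever $\mathsf{row}(s)$ occurs in the table, even if $s\notin S$.

*Evidence.* Form sets $D(q,q')$ and $O(q)$ of labeled packet pairs as follows. For each $s\in S$ with last packet $\alpha$:

- if $s\beta\in S$, label $(\alpha,\beta)$ with $\top$ in $D([s],[s\beta])$, and with $\bot$ in $D([s],q')$ for every $q'\ne[s\beta]$;
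- if the one-packet suffix $\beta$ lies in $E_\alpha$, label $(\alpha,\beta)$ with $L(s\beta)$ in $O([s])$.

*Generalization.* Each labeled set is stored in a trie, called an Evidence Packet Program in [7]. The trie has one level per field and has the labels at its leaves. At a node $(f,\tau)$, the pair $(\alpha,\beta)$ continues to $\tau[\alpha.f][\beta.f]$.

The function $\mathsf{gen}$, written $\mathsf{hyp}_{\mathsf{SPP}}$ in [7], converts tries to SPPs. It leaves $\top$ and $\bot$ unchanged and sends the empty trie to $\bot$. At a node $(f,\tau)$ it selects a key $v$ of $\tau$ and returns $\mathsf{spp}(f,b,m,d)$, where

$$b[u][w]=\mathsf{gen}(\tau[u][w])\ \ (u\ne v),\qquad m[w]=\mathsf{gen}(\tau[v][w])\ \ (w\ne v),\qquad d=\mathsf{gen}(\tau[v][v]).$$

Entries absent from $\tau$ are absent from $b$ and $m$, and $d=\bot$ if $\tau[v][v]$ is absent. The algorithm selects $v$ to minimize the size of the result, but our proofs allow any key.

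The hypothesis is $H=(Q,q_0,\delta,\varepsilon)$, where

$$\delta(q,q')=\mathsf{gen}(D(q,q'))-\sum_{q''\ne q'}\mathsf{gen}(D(q,q'')),\qquad \varepsilon(q)=\mathsf{gen}(O(q)).$$

## 4 Correctness of the Symbolic Learner

Fix any NKA for $L$, and let $n$ be its number of states. It need not be minimal. Configurations $\langle s\rangle$ refer to this automaton throughout.

### 4.1 Covering the Target

We first record that the hypothesis does what its evidence prescribes.

**Lemma 4.1.** *Every round finishes and produces an SNKA $H$. For all packets $\alpha,\beta$:*

- *(a) if $\alpha\in S$, then $H$ starts in state $[\alpha]$;*
- *(b) if $t\in S$ ends in $\alpha$ and $t\beta\in S$, then $H$ moves from $[t]$ to $[t\beta]$ on $(\alpha,\beta)$;*
- *(c) if $t\in S$ ends in $\alpha$ and $\beta\in E_\alpha$, then the output of $H$ at $[t]$ on $(\alpha,\beta)$ is $L(t\beta)$.*

These three clauses tell us what to count.

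**Definition 4.2 (Steps and Coverage).** Let $c=\alpha_0\cdots\alpha_m\beta$ be a guarded string, and put $s_i=\alpha_0\cdots\alpha_i$. The *steps* of $c$ are its *entry* $\alpha_0$, its *moves* $(\langle s_i\rangle,\alpha_{i+1})$ for $i<m$, and its *exit* $(\alpha_m,\beta)$. The table *covers*

- an entry $\alpha$ if $\alpha\in S$;
- a move $(z,\gamma)$ if $t,t\gamma\in S$ for some $t$ with $\langle t\rangle=z$;
- an exit $(\alpha,\beta)$ if $\beta\in E_\alpha$.

Over all guarded strings there are at most $k$ entries, $nk^2$ moves, and $k^2$ exits. The next lemma is the heart of the proof. Different steps in it may be covered by different counterexamples.

**Lemma 4.3.** *If the table at the end of a round covers every step of $c$, then that round's hypothesis $H$ classifies $c$ correctly.*

*Proof.* We show by induction on $i\le m$ that $\mathsf{row}(s_i)$ occurs in the table and that $H$ is in state $[s_i]$ after reading $s_i$. For $i=0$ this is (a), since the entry is covered.

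Suppose it holds for some $i<m$. The next move is covered, so there is a $t$ with $\langle t\rangle=\langle s_i\rangle$ and $t,t\alpha_{i+1}\in S$. By (1),

$$\mathsf{row}(t)=\mathsf{row}(s_i)\qquad\text{and}\qquad\mathsf{row}(t\alpha_{i+1})=\mathsf{row}(s_{i+1}).$$

So $\mathsf{row}(s_{i+1})$ occurs in the table, and by (b), $H$ moves from $[s_i]$ to $[s_{i+1}]$ on $(\alpha_i,\alpha_{i+1})$.

Finally, take $t\in S$ with $\mathsf{row}(t)=\mathsf{row}(s_m)$. The exit is covered, so $\beta\in E_{\alpha_m}$, and by (c), $H$ outputs $L(t\beta)$. The two rows agree in column $\beta$, so this value is $L(s_m\beta)=L(c)$. ∎

**Theorem 4.4.** *If $L$ is regular, then NKL\* halts and returns an SNKA accepting $L$. If $L$ has an NKA with $n$ states, the learner receives at most $(n+1)k^2+k$ counterexamples.*

*Proof.* Each counterexample has an uncovered step when it arrives. For the first this holds because the table is empty, and for later ones it follows from Lemma 4.3. The update puts every $s_i$ into $S$ and puts $\beta$ into $E_{\alpha_m}$, so it covers all steps of the counterexample. Covered steps stay covered, because $S$ and the $E_\alpha$ only grow.

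There are therefore at most $k+nk^2+k^2$ rounds, and each finishes by Lemma 4.1. The loop ends only when the teacher confirms the hypothesis. ∎

**Example 4.5.** Consider the run on the two-switch network in [7, §6.6]. Write packets as (switch, port), and let $a=(1,1)$, $b=(2,2)$, and $g=(2,1)$. Each of the five counterexamples has a step that was not yet covered:

| Counterexample | A newly covered step |
|---|---|
| $a\,b\,g\,g$ | the entry $a$ |
| $a\,b\,b$ | the exit $(b,b)$ |
| $a\,b\,g\,g\,g$ | the move $(\langle abg\rangle,g)$ |
| $(0,0)\,b\,g\,g$ | the entry $(0,0)$ |
| $(1,0)\,b\,g\,g$ | the entry $(1,0)$ |

### 4.2 Query Complexity

Put $r=(n+1)k^2+k$, and suppose each counterexample has at most $\ell$ packets. Updates contribute at most $r\ell$ prefixes and $r\ell$ suffixes. The consistency loop adds at most $nk$ further suffixes over the whole run, as the proof of Lemma 4.1 shows. Filling each cell once, the learner therefore makes at most $r+1$ equivalence queries and $r\ell(r\ell+nk)$ membership queries.

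The following result, which is not needed for Theorem 4.4, shows that the count of steps loses little.

**Proposition 4.6.** *For all $n,k\ge1$, there are an $n$-state NKA over $k$ packets and a teacher for its language from which NKL\* receives at least $(nk-1)(k-1)+1$ counterexamples.*

The ratio of this lower bound to $r$ tends to $1$ as $n$ and $k$ both grow.

## 5 Related Work

**Learning for NetKAT.** The algorithm and its correctness theorem are due to Moeller et al. [7], whose proof is the only earlier one we know. Lemmas 4.1 and A.1 reprove their facts about the hypothesis construction by essentially their arguments, and add a check that the consistency loop ends. They also show by induction that past counterexamples stay correctly classified, and they count missing transitions and observations. Lemma 4.3 extends that induction from past counterexamples to all strings assembled from their steps. This extension yields progress directly, and so replaces both the classification of errors and the count of Myhill-Nerode classes.

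**Representative Samples.** The idea of exercising every transition of a target automaton is classical. Angluin [1] showed that a sample exercising all live transitions, together with membership queries, identifies a regular language. Parekh et al. [9] made her procedure incremental, and Besombes and Marion [4] treated tree languages. Lemma 4.3 is a string-by-string form of this principle. It applies before the sample is complete, and regardless of what the learner guesses elsewhere.

**Partial and Symbolic Hypotheses.** Drewes and Högberg [5] learn partial tree automata, using counterexamples to supply new states or transitions. Argyros and D'Antoni [3] learn symbolic automata with a separate learner for each transition label, an idea that NKL\* builds on. Our argument for the consistency loop is the usual one for L\* [2].

## 6 Conclusion

NKL\* terminates because every counterexample covers a new step of a fixed automaton for the target. The proof never compares two hypotheses, and it uses their construction only through Lemma 4.1. It therefore applies to any other way of grouping rows or generalizing evidence that satisfies that lemma.

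Our bounds depend on the number of packets, which is exponential in the header size. Whether the number of queries is polynomial in the size of the target's symbolic representation and the length of the counterexamples is a separate question that we do not settle.

## References

[1] D. Angluin. A note on the number of queries needed to identify regular languages. *Information and Control* 51(1):76–87, 1981.

[2] D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation* 75(2):87–106, 1987.

[3] G. Argyros and L. D'Antoni. The learnability of symbolic automata. In *CAV*, 2018.

[4] J. Besombes and J.-Y. Marion. Learning tree languages from positive examples and membership queries. In *ALT*, 2004.

[5] F. Drewes and J. Högberg. Query learning of regular tree languages: How to avoid dead states. *Theory of Computing Systems* 40(2):163–185, 2007.

[6] N. Foster, D. Kozen, M. Milano, A. Silva, and L. Thompson. A coalgebraic decision procedure for NetKAT. In *POPL*, 2015.

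[7] M. Moeller, T. Ferreira, T. Lu, N. Foster, and A. Silva. Active learning of symbolic NetKAT automata. *Proc. ACM Program. Lang.* 9(PLDI), Article 192, 2025. arXiv:2504.13794.

[8] M. Moeller, J. Jacobs, O. Savary Belanger, D. Darais, C. Schlesinger, S. Smolka, N. Foster, and A. Silva. KATch: A fast symbolic verifier for NetKAT. *Proc. ACM Program. Lang.* 8(PLDI), Article 224, 2024. Corrected version: arXiv:2404.04760.

[9] R. Parekh, C. Nichitiu, and V. Honavar. A polynomial time incremental algorithm for regular grammar inference. Technical report, Iowa State University, 1997.

## A Deferred Proofs

### A.1 The Hypothesis Construction

**Lemma A.1.** *If a trie stores a pair with label $\lambda$, then the SPP that $\mathsf{gen}$ produces from it evaluates to $\lambda$ on that pair.*

*Proof.* We use induction on the number of remaining fields. If none remain, the trie and the SPP are both the leaf $\lambda$. The two records are empty, hence equal, so the leaf evaluates to $\lambda$.

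At a node $(f,\tau)$ with selected key $v$, let $u$ and $w$ be the values of $f$ in the stored pair. The SPP continues to $b[u][w]$ if $u\ne v$, to $m[w]$ if $u=v\ne w$, and to $d$ if $u=v=w$. In each case this child is $\mathsf{gen}(\tau[u][w])$, and the induction hypothesis applies. ∎

*Proof of Lemma 4.1.* Enlarging the table never merges distinct rows, and each pass through the consistency loop separates two prefixes in $S$ that had equal rows. By (1), there are never more than $nk$ distinct rows. So this loop makes at most $nk$ passes over the whole run, and it exits with a consistent table.

Next, no pair receives conflicting labels in one evidence set. Suppose $s,t\in S$ both end in $\alpha$ and $[s]=[t]$. Then $\mathsf{row}(s)=\mathsf{row}(t)$, because $\mathsf{glob}$ is injective on $Q_\alpha$. Hence $L(s\beta)=L(t\beta)$ for $\beta\in E_\alpha$, and consistency gives $[s\beta]=[t\beta]$ whenever $s\beta,t\beta\in S$. The tries are thus well defined. The subtraction in the definition of $\delta$ makes the SPPs leaving each state disjoint, so $H$ is an SNKA.

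Clause (a) holds by the choice of $\mathsf{glob}$. For (b), Lemma A.1 shows that $\mathsf{gen}(D([t],q'))$ accepts $(\alpha,\beta)$ exactly when $q'=[t\beta]$. The pair therefore survives the subtraction and is accepted by $\delta([t],[t\beta])$. Clause (c) is Lemma A.1 applied to $O([t])$. ∎

### A.2 The Lower Bound

*Proof of Proposition 4.6.* Use one field with $k$ values, giving packets $\pi_1,\dots,\pi_k$. Let $L$ consist of the guarded strings whose number of packets is divisible by $n$. It is accepted by the NKA that counts modulo $n$. Since $S$ consists of the proper nonempty prefixes of past counterexamples, the covered moves are exactly the moves of those counterexamples.

The teacher first returns $\pi_1^{3n}\cdots\pi_k^{3n}\in L$. This covers all $nk$ moves that repeat the current packet, and $k-1$ others. It leaves $nk^2-nk-(k-1)=(nk-1)(k-1)$ moves uncovered.

From now on, for each $\alpha$, both $E_\alpha$ and the prefixes in $S$ ending in $\alpha$ include every length modulo $n$. So each $Q_\alpha$ has exactly $n$ rows, and $\mathsf{glob}$ maps it bijectively onto $Q$. In each round, this identifies the pairs $(q,\alpha)$ with the configurations of the target.

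Every set $D(q,q')$ now labels every pair $(\alpha,\alpha)$, so every value is a key at the root of its trie. The default branch of $\mathsf{gen}$ then applies only to the selected key. As there is just one field, $\mathsf{gen}(D(q,q'))$ accepts only the pairs labeled $\top$. Hence the transitions of $H$ are exactly the covered moves. In particular, reading one packet repeatedly takes $H$ cyclically through all $n$ states.

Suppose a move $(z,\beta)$ is uncovered, where $z$ corresponds to $(q,\alpha)$. Choose $i\ge1$ such that $\alpha^i$ takes $H$ to $q$, and choose $j\ge2$ such that $n$ divides $i+j$. Then $\alpha^i\beta^j\in L$, but $H$ has no transition at the first $\beta$ and rejects. The teacher returns this string. All but one of its moves repeat the current packet, so it covers at most one new move. The teacher can therefore continue for at least $(nk-1)(k-1)$ rounds after the first. ∎
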